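# Lagrangian Saddle Points in Non-Commutative Groups

Claude

*Autonomous unpublished manuscript*

Theorem 3 of Hurwicz /8/ states that, under Slater's condition, every maximal point of a concave program in Banach spaces belongs to a saddle point of the Lagrangian. Hurwicz expected an extension to topological groups, and for commutative groups such extensions are now available. The purpose of this note is to remove commutativity.

The constraint may take its values in an arbitrary group, ordered by an invariant cone all of whose translates are midpoint convex. If the program is midpoint concave and some value of the constraint is an order unit, there is a saddle point with an additive multiplier (Theorem 1). In a connected topological group an interior point of the cone serves as the order unit, and the multiplier is continuous. The objective may also be group-valued (Theorem 2). The main step is to show that, for such a cone, the whole commutator subgroup lies below every order unit.

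Two further results vary the hypotheses. Both require concavity for longer averages than those of two points. Theorem 3 replaces the order unit by a condition of Robinson's type, which admits equality constraints. Sec. 6 shows that additive multipliers can fail to exist if only the cone itself, and not each translate, is convex; in connected Lie groups they can then be replaced by quasi-additive ones.

Nothing new is claimed for linear spaces or other commutative groups.

## 1. Terminology and notation

**1.1** Groups are written multiplicatively, with identity $e$; the reals keep their additive notation. We put $[a,b]=aba^{-1}b^{-1}$ and denote the commutator subgroup of $W$ by $W'$.

A *cone* in $W$ is a subset $W^+$ which contains $e$ and is closed under products and under conjugation by elements of $W$. We write $a\ge b$ for $ab^{-1}\in W^+$. This relation is reflexive and transitive, and inequalities may be multiplied term by term. Antisymmetry is not required.

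A set $C\subseteq W$ is *midpoint convex* if $a',a''\in C$ and $a^2=a'a''$ imply $a\in C$. A cone is called *convex* if every translate $W^+b$ is midpoint convex. Equivalently,

$$a^2\ge b^2\quad\text{implies}\quad a\ge b. \tag{1}$$

It is called *weakly convex* if $W^+$ itself is midpoint convex, that is, if (1) holds for $b=e$. In either case the exponent 2 may be replaced by any power of 2.

The two notions coincide in commutative groups, and they include ordinary convex cones. Every totally ordered group satisfies (1), and so does every subgroup of a product of such groups. An example is the group of maps $s\mapsto\alpha s+\beta$, $\alpha>0$, ordered by their values for large $s$. The existence of square roots is never assumed.

**1.2** An *order unit* is an element $u\ge e$ such that each $z\in W$ satisfies $u^{-k}\le z\le u^k$ for some $k\ge1$. An *additive functional* is a homomorphism $w^*:W\to\mathbb R$. It is *non-negative*, written $w^*\ge0$, if it is non-negative on $W^+$. A non-zero $w^*\ge0$ is positive at every order unit.

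Suppose that $W$ is a topological group and $u$ is interior to $W^+$. Then $u^{-1}\le z\le u$ on a symmetric neighborhood $V$ of $e$. If $W$ is connected, $V$ generates $W$, so $u$ is an order unit. In any case each $w^*\ge0$ is bounded on $V$. An additive functional bounded near $e$ is continuous, since $w^*(z)=w^*(z^n)/n$.

**1.3** Let $X$ be a set and let $Y,Z$ be groups with cones. Give $Y\times Z$ the product cone. A *program* is a map $F=(f,g):X\to Y\times Z$, and $x$ is *feasible* if $g(x)\ge e$. Any further restriction on $x$ is absorbed into $X$.

The program is *concave* if for all $x',x''\in X$ there is an $x\in X$ with

$$F(x)^2\ge F(x')F(x''). \tag{2}$$

It is *fully concave* if, whenever $m$ is a power of 2 and $x_1,\dots,x_m\in X$, there is an $x\in X$ with

$$F(x)^m\ge F(x_1)\cdots F(x_m). \tag{3}$$

In commutative groups (2) gives (3) by induction. In general that induction breaks down at $m=4$, because $(ab)^2$ need not equal $a^2b^2$.

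When $Y=\mathbb R$ with its usual order, a feasible $\bar x$ is *maximal* if $f(x)\le f(\bar x)$ for all feasible $x$. The Lagrangian is

$$\phi(x,z^*)=f(x)+z^*[g(x)].$$

It has a *non-negative saddle point* at $(\bar x,z_0^*)$ if $z_0^*\ge0$ and

$$\phi(x,z_0^*)\le\phi(\bar x,z_0^*)\le\phi(\bar x,z^*)\qquad(x\in X,\ z^*\ge0). \tag{4}$$

For feasible $\bar x$ and $z_0^*\ge0$, this is equivalent to

$$f(x)+z_0^*[g(x)]\le f(\bar x)\qquad(x\in X), \tag{5}$$

since each of (4), (5) forces $z_0^*[g(\bar x)]=0$.

## 2. Scalar and vectorial maximization: Slater's condition without commutativity

**2.1 Theorem 1.** *Let $Z$ be any group with a convex cone, and let $(f,g):X\to\mathbb R\times Z$ be concave. Suppose that $g(x^0)$ is an order unit for some $x^0\in X$.*

*If $\bar x$ is maximal, there is an additive $z_0^*$ such that $\phi$ has a non-negative saddle point at $(\bar x,z_0^*)$.*

*If $Z$ is a connected topological group, it suffices that $g(x^0)$ be interior to $Z^+$, and $z_0^*$ is then continuous.*

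**2.2** Theorem 3 of /8/ is the case in which $Z$ is the additive group of a Banach space, $X$ is a convex cone, and the point in (2) is $(x'+x'')/2$. The condition on $x^0$ comes from Slater /15/. Hurwicz /9/ treated linear topological spaces. Condition (2), which needs no structure on $X$, follows König /11/.

In the commutative case the necessary separation theory goes back to Kaufman /10/ and to Goodearl and Handelman /7/. Convex analysis and multipliers in groups are developed by Borwein and Giladi /3/. Recently Li and Mastroeni /12/ obtained saddle points with additive multipliers in groups under a generalized core condition. As far as I know, the earlier saddle point theorems for groups all assume commutativity.

In Theorem 1 it is not even evident that a group with $Z^+\ne Z$ has a non-zero additive functional. Sec. 6.1 shows that it need not if the cone is only weakly convex.

**2.3** For group-valued $f$, call a feasible $\bar x$ *weakly maximal* if there is no feasible $x$ for which $f(x)f(\bar x)^{-1}$ is an order unit of $Y$.

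**Theorem 2.** *Let $Y,Z$ be groups with convex cones, and suppose that $Y$ has an order unit. Let $(f,g):X\to Y\times Z$ be concave, with $g(x^0)$ an order unit for some $x^0$.*

*A feasible $\bar x$ is weakly maximal if and only if there are additive functionals $y^*\ge0$ and $z_0^*\ge0$, with $y^*\ne0$, such that*

$$y^*[f(x)]+z_0^*[g(x)]\le y^*[f(\bar x)]\qquad(x\in X). \tag{6}$$

**2.4** Theorem 1 follows by taking $Y=\mathbb R$. The order units are then the positive numbers, and $y^*$, being monotone and additive, is multiplication by a positive constant. Thus (6) gives (5). The topological assertions follow from 1.2.

One cannot require $y^*$ to be strictly positive, as Theorem 1 of /8/ does, even at efficient points in finite dimensions. The point $(1,0)$ of the unit disc, with the usual order of the plane, is the familiar counterexample.

Theorem 2 is proved in secs. 3 and 4.

## 3. A bound for the commutator subgroup

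**3.1 Lemma 1.** *Let $W$ be a group with a convex cone, and let $u$ be an order unit. Then*

$$u^{-1}\le c\le u\qquad\text{for every }c\in W'.$$

**3.2** For total orders this is a form of Hölder's theorem. For partial orders the classical result is that a directed group is commutative if it is completely integrally closed, that is, if $a^n\le b$ for all $n\ge1$ implies $a\le e$. Both results are in Fuchs /6/. Lemma 1 assumes neither totality nor any Archimedean property.

A related result on length functions, due to Polymath /13/, is quoted in 5.2. The device of absorbing a conjugating element into a high power, used in Steps 1 and 2 below, also occurs there. The identities in 3.3 are standard in the theory of commutator length; see Culler /5/ and Calegari /4/.

The proof measures how many commutators a fixed order unit can offset on average. If this number is finite, one application of (1) shows it to be an integer, and a second increases it by one half.

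**3.3** Let $C_j$ be the set of products of $j$ commutators, with $C_0=\{e\}$. These sets increase with $j$ and are invariant under conjugation. We shall use freely the fact that a conjugation-invariant set $S$ satisfies $tS=St$ for every $t\in W$.

Interchanging two disjoint blocks of a word changes its value by one commutator, because

$$(aqb)(bqa)^{-1}=[aq,bq].$$

Interchanging $yz$ and $xy$ in $x(yz)(xy)z$ gives

$$(xyz)^2\in x^2y^2z^2\,C_1. \tag{7}$$

Interchanging $b^k$ with the last $a$ in $a^kb^kabab$ gives $a^{k+2}b^{k+2}$. By induction, $(ab)^{2n}\in a^{2n}b^{2n}C_n$. Take $a=x$ and $b=yx^{-1}y^{-1}$, so that $ab=[x,y]$ and $a^{2n}b^{2n}=[x^{2n},y]$. We obtain

$$c^{2n}\in C_{n+1}\qquad(c\in C_1,\ n\ge0). \tag{8}$$

**3.4 Proof of Lemma 1.** Throughout, $m$ is a sufficiently large power of 2.

*Step 1. For every integer $k$, every conjugate of $u^k$ is $\ge u^{k-1}$.*

Given $h$, choose $l\ge1$ such that $h\ge u^{-l}$ and $h^{-1}\ge u^{-l}$. Then

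$$(hu^kh^{-1})^m=hu^{km}h^{-1}\ge u^{km-2l}\ge(u^{k-1})^m,$$

and (1) applies.

*Step 2. $u^2C_1\subseteq W^+$.*

Given $y,h$, put $b=u^2y$ and $a=hyh^{-1}$, and choose $l$ as above. By Step 1,

$$b^ma^{-m}=\Big(\prod_{i=0}^{m-1}y^iu^2y^{-i}\Big)\,(y^mhy^{-m})\,h^{-1}\ \ge\ u^m\,u^{-l-1}\,u^{-l}\ \ge\ e.$$

Hence $b\ge a$ by (1), which says that $u^2[y,h]\ge e$.

*Step 3.* Let $E$ be the conjugacy class of $u^4$, and let $E^n$ be the set of products of $n$ elements of $E$. Define

$$\sigma=\sup\{\,j/n:\ n\ge1,\ j\ge0,\ E^nC_j\subseteq W^+\}.$$

Step 2 gives $EC_2\subseteq W^+$, so $2\le\sigma\le\infty$.

For $0\le s<\sigma$ and all large $m$,

$$E^mC_j\subseteq W^+\qquad\text{whenever }j\le sm+2. \tag{9}$$

Indeed, choose $n,j_0$ with $j_0/n>s$ and $E^nC_{j_0}\subseteq W^+$. Since $E\subseteq W^+$, we have $E^mC_{j_0\lfloor m/n\rfloor}\subseteq W^+$, and $j_0\lfloor m/n\rfloor\ge sm+2$ for large $m$.

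*Step 4. Let $j\ge1$ be an integer and $r\in\{1,2\}$. If $j+(r-1)/2<\sigma$, then*

$$EC_j\,c^r\subseteq W^+\qquad\text{for every }c\in C_1. \tag{10}$$

Let $b\in EC_j$, and write $b=b'd$ with $b'\in EC_{j-1}$ and $d\in C_1$. Then $b^m$ is a product of $m$ conjugates of $b'$, followed by $d^m$. By (8), $d^m\in C_{m/2+1}$ and $c^{rm}\in C_{rm/2+1}$. Therefore

$$b^mc^{rm}\in E^mC_{sm+2},\qquad s=j+(r-1)/2.$$

By (9), $b^m\ge(c^{-r})^m$. By (1), $b\ge c^{-r}$, which proves (10).

*Step 5. $\sigma=\infty$.*

Suppose not, and let $j\ge1$ be the largest integer strictly below $\sigma$. Step 4 with $r=1$ gives $EC_{j+1}\subseteq W^+$. Hence $\sigma=j+1$. Step 4 now applies with $r=2$ as well, and gives

$$EC_j\,c^2\subseteq W^+\qquad(c\in C_1).$$

Take any $t\in E^2C_{2j+3}$. Write $t=c_1c_2c_3c_4w$ with $c_i\in C_1$ and $w\in E^2C_{2j-1}$. Two applications of (7) give

$$t^2\in c_1^2c_2^2c_3^2c_4^2\,w^2\,C_2\ \subseteq\ c_1^2c_2^2c_3^2c_4^2\,E^4C_{4j}\ =\ \prod_{i=1}^4\big(EC_j\,c_i^2\big)\ \subseteq\ W^+.$$

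By (1), $t\ge e$. Thus $E^2C_{2j+3}\subseteq W^+$ and $\sigma\ge j+\tfrac32$, a contradiction.

*Step 6.* By Steps 4 and 5, $EC_j\subseteq W^+$ for every $j$. So every element of $W'$ is $\ge u^{-4}$. For $c\in W'$ this gives $c^4\ge(u^{-1})^4$, whence $c\ge u^{-1}$. Replacing $c$ by $c^{-1}$ gives $c\le u$. ∎

## 4. Construction of the multipliers

**4.1** A function $\psi$ on a group is *superadditive* if $\psi(ab)\ge\psi(a)+\psi(b)$. A group is *amenable* if its bounded real functions admit a left-invariant mean; no topology is involved here. Commutative groups, and more generally solvable groups, are amenable. The following averaging argument is known; cf. Badora /1/.

**Lemma 2.** *If $\psi$ is a real-valued superadditive function on an amenable group, there is an additive $\chi$ with $\chi(a)\ge\psi(a)$ for all $a$.*

*Proof.* The function $D_a(z)=\psi(az)-\psi(z)$ lies between $\psi(a)$ and $-\psi(a^{-1})$. It satisfies $D_{ab}(z)=D_a(bz)+D_b(z)$. Let $\chi(a)$ be the mean of $D_a$. ∎

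**4.2** Lemmas 1 and 2 yield a theorem of the alternative.

**Lemma 3.** *Let $W$ be a group with a convex cone and an order unit $w$, and let $H\subseteq W$. Suppose that no finite product of elements of $H$ is an order unit; repetitions and the empty product are allowed. Then there is an additive $\chi\ge0$ with $\chi(w)=1$ and $\chi\le0$ on $H$.*

*Proof.* Write $a\succeq b$ for $ab^{-1}\in W^+W'$. This is the order defined by the cone $W^+W'$, and factors may be rearranged freely in its inequalities. We first observe that

$$\text{if }z\succeq u\text{ and }u\text{ is an order unit, then }z\text{ is an order unit.} \tag{11}$$

Indeed, $z\ge cu$ for some $c\in W'$. Lemma 1 gives $cu\ge e$ and $(cu)^2=c(ucu^{-1})u^2\ge u$. Hence $z\ge e$ and $z^2\ge u$.

Now put

$$\psi(z)=\sup\{\,j\in\mathbb Z:\ pz\succeq w^j\text{ for some product }p\text{ of elements of }H\}.$$

The empty product shows that $\psi(z)>-\infty$. The hypothesis and (11) give $\psi(e)=0$. Multiplying inequalities shows that $\psi$ is superadditive, and it is finite because $\psi(z)+\psi(z^{-1})\le0$.

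Since $\psi$ is constant on cosets of $W'$, Lemma 2 applies on $W/W'$ and gives an additive majorant $\chi$ of $\psi$. We have $\psi\ge0$ on $W^+$ and on $H^{-1}$. Also $\psi(w)\ge1$ and $\psi(w^{-1})\ge-1$. The same inequalities for $\chi$ are the assertions of the lemma. ∎

**4.3 Proof of Theorem 2.** If (6) holds, then $y^*[f(x)f(\bar x)^{-1}]\le0$ for every feasible $x$. Since $y^*$ is positive at order units, $\bar x$ is weakly maximal.

Conversely, let $\bar x$ be weakly maximal. The group $W=Y\times Z$ has a convex cone and the order unit $w=(v,g(x^0))$, where $v$ is an order unit of $Y$. Put

$$h(x)=\big(f(x)f(\bar x)^{-1},\,g(x)\big).$$

By (2), for any $x',x''$ there is an $x$ with $h(x)^2\succeq h(x')h(x'')$. Since factors may be rearranged under $\succeq$, induction now works. For $m$ a power of 2 and any $x_1,\dots,x_m$, it gives an $x$ with

$$h(x)^m\succeq h(x_1)\cdots h(x_m).$$

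Suppose that some product of values of $h$ is an order unit. It remains one when factors $h(\bar x)\ge e$ are appended, so we may assume that its length $m$ is a power of 2. By (11), $h(x)^m$ is then an order unit for some $x$. By (1), $h(x)\ge e$, so $h(x)$ is itself an order unit. Thus $x$ is feasible and $f(x)f(\bar x)^{-1}$ is an order unit of $Y$, contrary to assumption.

Lemma 3 therefore applies to $H=h(X)$. Write $\chi(y,z)=y^*(y)+z_0^*(z)$. Both functionals are non-negative, and $\chi[h(x)]\le0$ is (6). If $y^*$ were zero, we should have $1=\chi(w)=z_0^*[g(x^0)]\le0$. ∎

## 5. Scalar maximization: convex cones without order units

**5.1 Theorem 3.** *Let $Z$ be any group with a convex cone, and let $(f,g):X\to\mathbb R\times Z$ be fully concave. Suppose that*

$$\text{for every }z\in Z\text{ there are }x_1,\dots,x_n\in X\text{ with }g(x_1)\cdots g(x_n)\ge z. \tag{12}$$

*If $\bar x$ is maximal, there is an additive $z_0^*$ such that $\phi$ has a non-negative saddle point at $(\bar x,z_0^*)$.*

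*If $Z$ is a topological group, $z_0^*$ is continuous provided that, for some constant $K$, each $z$ in a neighborhood of $e$ admits an $x$ with $g(x)\ge z$ and $f(x)\ge-K$.*

**5.2** For an ordinary concave program in linear spaces, (12) says that $g(X)-Z^+$ is absorbing, a regularity condition of the kind studied by Robinson /14/. It holds whenever some $g(x^0)$ is an order unit, but it can also hold for $Z^+=\{e\}$. That cone is convex precisely when $a^2=b^2$ implies $a=b$.

I have not been able to decide whether (2) can replace (3) in Theorem 3.

The role of Lemma 1 is taken here by the following result of Polymath (/13/, Proposition 2.1). *If a function $\ell$ from a group to $\mathbb R$ satisfies $\ell(ab)\le\ell(a)+\ell(b)$ and $\ell(a^2)\ge2\ell(a)-c$ for all $a,b$, then $\ell([a,b])\le5c$ for all $a,b$.* Neither symmetry nor non-negativity of $\ell$ is assumed.

**5.3** The construction in this paragraph uses only weak convexity of the cone, together with (3) and (12). Subtract a constant so that $f(\bar x)=0$, and define

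$$\psi(z)=\sup\Big\{\sum_{i=1}^nf(x_i):\ n\ge0,\ g(x_1)\cdots g(x_n)\ge z^{-1}\Big\}.$$

By (12), $\psi(z)>-\infty$. Copies of $\bar x$ can be appended to any admissible list without changing its sum, so the length may be taken to be a large power of 2.

For $z=e$, condition (3) then supplies an $x$ with $g(x)^n\ge e$ and $nf(x)\ge\sum f(x_i)$. This $x$ is feasible by weak convexity, so the sum is at most zero. Hence $\psi(e)=0$.

A list admissible for $b$, followed by one admissible for $a$, is admissible for $ab$. Thus $\psi$ is superadditive, and it is finite because $\psi(z)+\psi(z^{-1})\le0$. Lists of length zero and one give

$$\psi\ge0\ \text{ on }Z^+,\qquad \psi\big(g(x)^{-1}\big)\ge f(x). \tag{13}$$

In particular, $a\ge b$ implies $\psi(a)\ge\psi(ab^{-1})+\psi(b)\ge\psi(b)$.

**5.4 Proof of Theorem 3.** Take a list admissible for $z^2$, of length $2m$ with $m$ a power of 2. By (3) there is an $x$ with

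$$g(x)^{2m}\ge z^{-2},\qquad 2mf(x)\ge\sum f(x_i).$$

By (1), $g(x)^m\ge z^{-1}$, so $\psi(z)\ge mf(x)$. Taking the supremum over lists gives $\psi(z^2)\le2\psi(z)$.

The result quoted in 5.2, with $\ell=-\psi$ and $c=0$, shows that $\psi\ge0$ on commutators. By superadditivity, $\psi\ge0$ on $Z'$ and $\psi$ is constant on its cosets. Lemma 2, applied on $Z/Z'$, gives an additive majorant $z_0^*$ of $\psi$. By (13) it is non-negative and satisfies (5).

Under the last hypothesis of the theorem, $z_0^*(z)\le z_0^*[g(x)]\le f(\bar x)-f(x)$ is bounded above for $z$ near $e$. Hence $z_0^*$ is bounded on a symmetric neighborhood of $e$, and is continuous. ∎

## 6. Scalar maximization: weakly convex cones

**6.1** Theorems 1 and 3 are false for weakly convex cones, even for closed cones with interior in connected Lie groups.

Let $Z$ be the universal covering group of $PSL_2(\mathbb R)$. It consists of the lifts to $\mathbb R$ of the orientation-preserving projective transformations of the circle $\mathbb R/\mathbb Z$, and it contains the translations $\tau_x(s)=s+x$. Put

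$$Z^+=\{z:\ z(s)\ge s\text{ for all }s\}.$$

This is a closed cone with $\tau_1$ in its interior. It is weakly convex, since $z(s)<s$ implies $z(z(s))<s$.

Take $X=\mathbb R$, $f(x)=-x$ and $g(x)=\tau_x$. The program is fully concave, $g(1)$ is an order unit, and $\bar x=0$ is maximal. But a connected semisimple Lie group equals its commutator subgroup. The only additive functional on $Z$ is therefore zero, and it violates (5).

**6.2** Call $z^*:Z\to\mathbb R$ *quasi-additive* if $z^*(z^n)=nz^*(z)$ for all integers $n$ and $z^*(ab)-z^*(a)-z^*(b)$ is bounded. Such functionals are also known as homogeneous quasimorphisms. Call $z^*$ *monotone* if $a\ge b$ implies $z^*(a)\ge z^*(b)$.

**Theorem 4.** *Let $Z$ have a weakly convex cone, let $(f,g):X\to\mathbb R\times Z$ be fully concave, and let $u=g(x^0)$ be an order unit. Suppose there are an amenable subgroup $B$ and an integer $k\ge1$ such that*

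$$\text{every }z\in Z\text{ satisfies }bu^{-k}\le z\le bu^k\text{ for some }b\in B. \tag{14}$$

*If $\bar x$ is maximal, there is a monotone quasi-additive $z_0^*$, additive on $B$, such that (4) holds with $z^*$ ranging over the monotone quasi-additive functionals.*

*Condition (14) holds whenever $Z$ is a connected Lie group and $u$ is interior to $Z^+$.*

**6.3** For amenable $Z$ one may take $B=Z$, and the multiplier is additive. In the example of 6.1 the translation number $\lim_n z^n(0)/n$ is a multiplier. The connection between invariant orders and quasimorphisms on groups of this kind was studied by Ben Simon and Hartnick /2/.

We use one standard fact (/4/, sec. 2.2). If $|q(ab)-q(a)-q(b)|\le D$ on a group, then $\lim_n q(z^n)/n$ exists, is quasi-additive, and differs from $q(z)$ by at most $D$.

**6.4 Proof of Theorem 4.** Since $u$ is an order unit, (12) holds. Normalize $f$ and construct $\psi$ as in 5.3. By Lemma 2 there is an additive majorant $\chi$ of $\psi$ on $B$. It is monotone by (13).

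Applying (14) to $u^{2k}$ gives a $b_0\in B$ with $b_0\ge u^k$. Put $d=\chi(b_0)$ and

$$q(z)=\inf\{\chi(b):\ b\in B,\ b\ge z\}.$$

If $b$ corresponds to $z$ in (14), then $bb_0^{-1}\le z\le bb_0$, so $|q(z)-\chi(b)|\le d$. If $b'$ corresponds to $z'$, multiplying the two inequalities gives $|q(zz')-\chi(b)-\chi(b')|\le2d$. Hence

$$|q(zz')-q(z)-q(z')|\le4d.$$

The function $q$ is monotone and agrees with $\chi$ on $B$. It majorizes $\psi$, because $b\ge z$ implies $\chi(b)\ge\psi(b)\ge\psi(z)$.

Consequently $z_0^*(z)=\lim_n q(z^n)/n$ is monotone and quasi-additive, and agrees with $\chi$ on $B$. It too majorizes $\psi$, since $\psi(z^n)\ge n\psi(z)$. By (13),

$$-z_0^*[g(x)]=z_0^*\big[g(x)^{-1}\big]\ge f(x).$$

This is (5), and (4) follows as in 1.3.

Finally let $Z$ be a connected Lie group. Let $KAN$ be an Iwasawa decomposition of its quotient by the solvable radical, and let $M$ be the center of that quotient. Then $M\subseteq K$ and $K/M$ is compact. The inverse image $B$ of $MAN$ is therefore solvable, and $Z=BC$ for a compact set $C$. With $V$ as in 1.2, chosen open, we have $C\subseteq V^k$ for some $k$. This gives (14). ∎

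**6.5** Condition (14) cannot be omitted. Enlarge the group of 6.1 to that of all increasing homeomorphisms $z$ of $\mathbb R$ with $z(s)-s$ bounded. Keep the definition of the cone and the program. The remaining hypotheses of Theorem 4 still hold.

A quasi-additive multiplier would satisfy $z_0^*(\tau_1)=1$, by (5) at $x=\pm1$. By 6.1, $\tau_1\in C_j$ for some $j$. Conjugation by $s\mapsto ns$ is an automorphism of the enlarged group, so $\tau_n\in C_j$ for every $n\ge1$. A quasi-additive functional is bounded on $C_j$, whereas $z_0^*(\tau_n)=n$. Hence there is no such multiplier.
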